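# Doubly robust win statistics without joint outcome models in individual- and cluster-randomized trials

Claude

*Autonomous unpublished manuscript*

## Abstract

Win statistics compare treated and control participants first on death and then on nonfatal events. Under covariate-dependent censoring, Fang and Li showed that the win and loss probabilities can be estimated consistently if either the censoring models or the joint models for all component event times are correct in both arms. We show that the joint models are unnecessary. A new pairwise estimator is consistent and asymptotically normal if either the censoring models or one scalar regression is correct. This regression is the probability of a win given survival to a pair of landmark times, and it can be fitted without modeling censoring. When death is compared without an indifference threshold, a second estimator needs only two things: a correct censoring or death model in each arm, and either the win probability among survivors or the probabilities of remaining uncensored at the restriction time. We prove that these conditions are also necessary for uniform consistency. We further prove that this estimator attains the minimax rate under approximate specification, and the smallest asymptotic variance compatible with locally uniform double robustness. The results cover individual-randomized trials and both estimands of cluster-randomized trials with dependent participants.

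**Keywords:** hierarchical endpoints, landmark regression, minimax rate, multiple robustness, right censoring, U-statistics

## 1 Introduction

Many trials record death together with nonfatal events of lesser importance. Pairwise comparison respects this ordering by consulting a nonfatal event only when the more serious outcomes do not separate two participants [1, 2]. If comparisons left open by censoring are counted as ties, the result depends on the pattern of follow-up [3]. The win and loss probabilities are therefore best defined from uncensored outcomes at a fixed restriction time [4].

These probabilities can be estimated by inverse probability of censoring weighting, which requires a correct censoring model [5]. Doubly robust estimators for a single survival outcome were given by Datta et al. [6] and Zhang et al. [7]. For hierarchical endpoints, the closest work is that of Fang and Li [8]. Their Theorems 2 and 5 establish consistency when the censoring models are correct in both arms or the joint outcome models are correct in both arms. Their construction uses three mutually compatible predictions, each conditional on nonfatal event histories, and they compute these from a copula model. Li [9] constructed an efficient cross-fitted estimator that allows history-dependent censoring and also relies on a regression on the event history. Huang et al. [10] used predictions of future pairwise scores in win ratio regression. Under noninformative censoring, Liu et al. [11] avoided such predictions by reducing a two-level hierarchy to one score.

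A joint outcome model is a demanding safeguard. It must describe each nonfatal event, the dependence among these events, and their dependence on death. Much of this has no bearing on the estimand. For example, if any difference in death time decides a comparison, hospitalizations of participants who die never affect a win. Section 5 shows that an error confined to those hospitalizations can still bias the estimator of [8]. Cluster-randomized trials (CRTs) raise a further question. Efficient estimators are available for uncensored outcomes [12], but under censoring the practical estimator of [8] is efficient only under an additional range condition.

We replace the joint outcome models by a single regression function, for any number of components and any indifference thresholds (Theorem 1). A second estimator allows the source of protection to differ between the arms, and between death and the lower tiers (Theorem 2). Both extend from individual-randomized trials (IRTs) to CRTs and are asymptotically normal (Theorems 3 and 4). For a zero threshold on death, as in all simulations and applications of [8], we determine exactly which combinations of correct working functions permit uniform consistency, and we obtain the minimax rate (Theorem 5). We also show that no estimator with the same uniform robustness has a smaller asymptotic variance, even under within-cluster dependence (Theorem 6). Table 1 compares the requirements.

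**Table 1.** Outcome quantities used to protect against error in the censoring model.

| Method | Design | Endpoint | Outcome quantity |
|---|---|---|---|
| Dong et al. [5] | IRT | Hierarchical | No protection |
| Datta et al. [6], Zhang et al. [7] | IRT | Single event | Conditional survival distribution |
| Li [9] | IRT | Hierarchical | Regressions on the event history |
| Fang and Li [8] | IRT, CRT | Hierarchical | Joint law of all event times in both arms |
| **This article** | IRT, CRT | Hierarchical | **One regression on baseline covariates and two landmark times** |

Several ingredients come from earlier work. Augmented U-statistics for uncensored data were studied by Mao [13], regression of pairwise comparisons by Thas et al. [14], and landmarking by van Houwelingen [15]. Our second estimator applies the transformation of Rubin and van der Laan [16] to the death time alone. The lower bounds use the random perturbation method of Robins and Ritov [17], who also advocated judging estimators by uniform criteria. Fixing the working functions and bounding their errors follows Balakrishnan et al. [18] and Jin and Syrgkanis [19].

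Section 2 treats IRTs and Section 3 treats CRTs. Section 4 gives the asymptotic theory and the lower bounds, Section 5 an exact example, and Section 6 a discussion. Proofs are in the appendices.

## 2 Win statistics without joint models in individual-randomized trials

### 2.1 Notation and estimands

Each of $n$ participants has baseline covariates $L$ and an assignment $A\in\{0,1\}$. Under arm $a$, let $D(a)>0$ be the death time and $T^1(a),\dots,T^q(a)>0$ the nonfatal event times, with value $\infty$ if death comes first. For a restriction time $\tau$, put
$$Y(a)=\{D(a)\wedge\tau,\ T^1(a)\wedge\tau,\dots,T^q(a)\wedge\tau\},\qquad R(a)=D(a)\wedge\tau .$$
Fix thresholds $\delta_0,\dots,\delta_q\ge0$. Let $h(y,y')=1$ if the first coordinate at which $y$ and $y'$ differ by more than its threshold is larger in $y$. Let $h(y,y')=0$ otherwise, including when there is no such coordinate. For independent participants $i$ and $k$, the win probability is
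$$\lambda=\lambda^+=\mathbb E\,h\{Y_i(1),Y_k(0)\}.$$
Interchanging the arms gives the loss probability $\lambda^-$, so we state results for $\lambda$. The net benefit, win ratio and win odds are functions of $(\lambda^+,\lambda^-)$.

Let $C\in(0,\tau]$ be the censoring time truncated at $\tau$, and let $H(t)$ list the events that have occurred by time $t$, with their times. The observed record $O$ consists of $L$, $A$, $U=R\wedge C$, $\Delta=\mathbf 1(C\ge R)$ and $H(U)$. Thus $Y$ is observed when $\Delta=1$.

**Assumption 1 (Sampling and randomization).** The records are independent and identically distributed, and $Y=Y(A)$. Given $L$, the assignment is independent of the potential outcomes. The probabilities $\pi_a(L)=\mathbb P(A=a\mid L)$ are known and bounded away from zero.

**Assumption 2 (Covariate-dependent censoring).** $C$ and $Y$ are independent given $(L,A)$. The function $K_a^\circ(t)=\mathbb P(C\ge t\mid L,A=a)$ is bounded away from zero on $[0,\tau]$.

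These follow from the assumptions of [8], and we do not require continuous censoring hazards. A superscript $\circ$ marks a true function, and dependence on $L$ is suppressed. We write $F_a^\circ$ for the law of $R(a)$ given $L$, and $S_a^\circ(t)=F_a^\circ((t,\tau])$.

A working censoring function $K_a$ is left-continuous and nonincreasing, with $K_a(0)=1$ and $K_a(\tau)\ge\epsilon$ for a fixed $\epsilon>0$. Put $\rho_a=K_a^\circ/K_a$. All working regressions take values in $[0,1]$.

### 2.2 Doubly robust estimation

Let $\iota_x$ be the point mass at $x$. For a left-continuous function $g$ of bounded variation, let $dg$ be the signed measure on $[0,\tau)$ with $dg([0,t))=g(t)-g(0)$. For such a function $z$, which may depend on $L$, define
$$\Omega^z(dt)=z(0)\,\iota_0(dt)+\mathbf 1(t<R)\,d\{z(t)\mathbf 1(C\ge t)\}.\tag{1}$$
This measure is observed, because $z(t)\mathbf 1(C\ge t)$ vanishes after $C$. Its total mass is $\Delta z(R)$. For $z=1/K_A$, we write $\Omega$ for the measure and $W=\Delta/K_A(R)$ for its mass.

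Consider an independent pair with one participant from each arm, and index the members by their arms, 1 and 0. The *landmark regression* is
$$Q^\circ(t,s)=\mathbb E\{h(Y_1,Y_0)\mid R_1>t,\ R_0>s,\ L_1,L_0\},\qquad 0\le t,s<\tau .$$
For a working version $Q$, define
$$\Gamma^{\rm lm}=Q(0,0)+\iint\{h(Y_1,Y_0)-Q(t,s)\}\,\Omega_1(dt)\,\Omega_0(ds).\tag{2}$$
The comparison enters only through $W_1W_0h(Y_1,Y_0)$, so (2) is observed.

To compare (2) with [8], suppose $K_a$ is continuous and let $M_a^C$ be the usual censoring residual process. Then $\iota_0-\Omega_a=dM_a^C/K_a$, and
$$\Gamma^{\rm lm}=W_1W_0h+\int \frac{Q(t,0)}{K_1(t)}dM_1^C(t)+\int\frac{Q(0,s)}{K_0(s)}dM_0^C(s)-\iint\frac{Q(t,s)}{K_1(t)K_0(s)}dM_1^C(t)\,dM_0^C(s).$$
In [8], each single integral is evaluated at the other member's outcome and multiplied by that member's weight, and the double integral is added. Here the single integrals ignore the other member's outcome, and the double integral is subtracted. One function therefore suffices, and no compatibility condition arises.

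Let $\eta$ collect the working functions. Write $\Gamma_{ik}$ and $\mu_{ik}$ for (2) and $Q(0,0)$ with participant $i$ as member 1 and participant $k$ as member 0. The estimator is
$$\widehat\lambda^{\rm lm}=\frac1{n(n-1)}\sum_{i\ne k}G_{ik}(\widehat\eta),\qquad G_{ik}(\eta)=\mu_{ik}+\frac{\mathbf 1(A_i=1,A_k=0)}{\pi_1(L_i)\pi_0(L_k)}(\Gamma_{ik}-\mu_{ik}).\tag{3}$$
We cross-fit by pairs of folds [20]. The sample is divided into a fixed number of folds, at least three, whose sizes differ by at most one. For the pair $(i,k)$, $\widehat\eta$ is fitted outside the folds containing $i$ and $k$.

**Condition 1 (Convergence of the fits).** There is a fixed $\eta^*$ such that $\mathbb E\{G_{12}(\eta)-G_{12}(\eta^*)\}^2$, evaluated at each fitted $\eta=\widehat\eta$, tends to zero in probability.

A working function is called *correct* if its limit in $\eta^*$ is the true function.

**Theorem 1 (Double robustness from one regression).** *Under Assumptions 1 and 2, for any thresholds and any working functions,*
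$$\begin{aligned}&\mathbb E(\Gamma^{\rm lm}\mid L_1,L_0)-Q^\circ(0,0)\\&\quad=\iint S_1^\circ(t)S_0^\circ(s)\{Q^\circ(t,s)-Q(t,s)\}\,\{d\rho_1(t)\,\iota_0(ds)+\iota_0(dt)\,d\rho_0(s)+d\rho_1(t)\,d\rho_0(s)\}.\end{aligned}\tag{4}$$
*Under Condition 1, $\widehat\lambda^{\rm lm}$ is consistent if either (i) $K_1$ and $K_0$ are correct, or (ii) $Q$ is correct.*

Correct joint outcome models yield a correct $Q$, so Theorem 1 covers both cases of Theorem 2 of [8]. The converse fails, as Sections 2.3 and 5 show. The proof is in Appendix A.1.

### 2.3 Specification of working models

Case (ii) is useful only if $Q$ can be fitted without a correct censoring model. The measures in (1) make this possible.

**Proposition 1 (Estimating equations for $Q$).** *Under Assumptions 1 and 2, for all left-continuous $z_1,z_0$ of bounded variation,*
$$\mathbb E\Big[\iint\{h(Y_1,Y_0)-Q^\circ(t,s)\}\,\Omega_1^{z_1}(dt)\,\Omega_0^{z_0}(ds)\ \Big|\ L_1,L_0\Big]=0.\tag{5}$$
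*These equations determine $Q^\circ(t,s)$ wherever $S_1^\circ(t)S_0^\circ(s)>0$.*

Thus a parametric model for $Q$ can be fitted by pairwise estimating equations, with any chosen functions $z_1,z_0$ of time and covariates. No model for censoring or for an event time distribution enters. Equation (5) is a two-sample analogue of the equations used in mean residual life regression [21].

Alternatively, one may start from familiar models for death. Let $F_a$ be a working law for $R$ whose survival function $S_a$ is positive on $[0,\tau)$. Let $m$ be a working version of
$$m^\circ(r,r')=\mathbb E\{h(Y_1,Y_0)\mid R_1=r,\ R_0=r',\ L_1,L_0\}.$$
By Assumption 2, $m$ can be fitted by unweighted regression among pairs with $\Delta_1=\Delta_0=1$. Define
$$\begin{aligned}\nu_a&=W_a\,\iota_{R_a}-\int F_a(\,\cdot\mid R>t)\,(\Omega_a-\iota_0)(dt),\\ \Gamma^{\rm db}&=W_1W_0\{h(Y_1,Y_0)-m(R_1,R_0)\}+\iint m\,d\nu_1\,d\nu_0 .\end{aligned}\tag{6}$$
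The *death-based estimator* $\widehat\lambda^{\rm db}$ is (3) with $\Gamma^{\rm db}$ and $\mu=\iint m\,dF_1\,dF_0$.

We say that death has *strict priority* if $\delta_0=0$ and the laws $F_a^\circ$ have no atoms before $\tau$. In that case we set $m(r,r')=\mathbf 1(r>r')$ except at $(\tau,\tau)$. There we use a working version $p$ of the win probability among survivors,
$$p^\circ=\mathbb E\{h(Y_1,Y_0)\mid R_1=R_0=\tau,\ L_1,L_0\}.$$
Let $\|\cdot\|$ be the $L^2$ norm over baseline covariates, and let TV denote total variation on $[0,\tau]$. Define the errors
$$d_{K,a}=\|\mathrm{TV}(\rho_a)\|,\quad d_{W,a}=\|\rho_a(\tau)-1\|,\quad d_{S,a}=\big\|\sup_t|S_a-S_a^\circ|\big\|,\quad d_p=\|p-p^\circ\|,$$
so that $d_{W,a}\le d_{K,a}$, and put
$$b(d)=d_{K,1}d_{S,1}+d_{K,0}d_{S,0}+(d_{W,1}+d_{W,0})\,d_p .$$
Write $B(\eta)=\mathbb E\,G_{12}(\eta)-\lambda$ for the bias at fixed working functions.

**Theorem 2 (Multiple robustness).** *Under Assumptions 1 and 2 and Condition 1, $\widehat\lambda^{\rm db}$ is consistent if both of the following hold.*

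*(a) In each arm $a$, at least one of $K_a$ and $S_a$ is correct.*

*(b) Either $m$ is correct, or both $K_1$ and $K_0$ are correct.*

*If death has strict priority, then $|B(\eta)|\le c\,b(d)$ with $c$ depending only on $\epsilon$, and (b) can be replaced by:*

*(b′) Either $p$ is correct, or both values $K_1(\tau)$ and $K_0(\tau)$ are correct.*

Under strict priority, the death models and one binary regression among surviving pairs therefore protect against any error in the censoring models. They also determine $Q$. The nonfatal events of participants who die before $\tau$ are unrestricted, and those of survivors matter only through $p^\circ$.

Condition (b′) gives a further route that needs neither a correct censoring curve nor any model for nonfatal events. Indeed,
$$K_a^\circ(\tau)=\mathbb P(U=\tau\mid L,A=a)/F_a^\circ(\{\tau\}),$$
so the required values follow from the death models and a binary regression for completing follow-up alive. The proof of Theorem 2 is in Appendix A.2.

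## 3 Win statistics without joint models in cluster-randomized trials

### 3.1 Notation and estimands

Now let $i=1,\dots,n$ index clusters. The baseline record $L_i$ contains the size $N_i$ and the covariates of all members $j=1,\dots,N_i$. Take $w_i=1$ for the cluster-average target and $w_i=N_i$ for the individual-average target. Following [8, 12], the estimand is
$$\lambda=\frac1{(\mathbb Ew)^2}\,\mathbb E\Big[\frac{w_iw_k}{N_iN_k}\sum_{j,\ell}h\{Y_{ij}(1),Y_{k\ell}(0)\}\Big].$$
Equivalently, a participant is drawn from the *target population* by choosing a cluster with probability proportional to $w$ and then choosing a member uniformly.

**Assumption 3 (Clusters).** Assumption 1 holds for cluster records. Assumption 2 holds for each pair $(Y_{ij},C_{ij})$ given $(L_i,A_i)$. In addition, $\mathbb Ew^2<\infty$.

Dependence within clusters is otherwise unrestricted. The moment condition is vacuous for the cluster-average target, whereas the asymptotic theory of [8] assumes more than four moments of $N$.

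### 3.2 Doubly robust estimation

The nuisance functions of participant $j$ now depend on $(j,L_i)$, and the norms in $d$ are taken over the target population. Let $G_{ik}(\eta)$ be $w_iw_k$ times the average of the expression in (3) over all pairs with one member from each cluster. With folds made of whole clusters, define for either construction
$$\widehat\lambda=\frac{\sum_{i\ne k}G_{ik}(\widehat\eta)}{\sum_{i\ne k}w_iw_k},\qquad B(\eta)=\frac{\mathbb E\,G_{12}(\eta)}{(\mathbb Ew)^2}-\lambda .\tag{7}$$

**Theorem 3 (Robustness in CRTs).** *Under Assumption 3, Theorems 1 and 2 and Proposition 1 hold for both targets, with the definitions in (7).*

The proof is in Appendix B. An IRT is the case $N\equiv1$, so the next section treats the two designs together.

## 4 Asymptotic properties

### 4.1 Asymptotic normality

**Condition 2 (Regular fitting).** There is a mean-zero, square-integrable $\psi$ such that, for each training set $\mathcal T$,
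$$B(\widehat\eta)-B(\eta^*)=|\mathcal T|^{-1}\sum_{i\in\mathcal T}\psi(O_i)+o_{\mathbb P}(n^{-1/2}).$$

Conditions 1 and 2 follow from conditions of the kind used in [8]: asymptotically linear fits, a differentiable kernel mean, and an $L^2$-continuous kernel. Their additional equicontinuity assumption is not needed. Appendix C.2 treats Cox models. Under strict priority, Condition 2 also holds for $\widehat\lambda^{\rm db}$, with $\psi=0$, for any fits satisfying Condition 1 and $b(d)=o_{\mathbb P}(n^{-1/2})$.

Define
$$\chi(O_1)=\frac{\mathbb E\{G_{12}(\eta^*)+G_{21}(\eta^*)-2\lambda w_1w_2\mid O_1\}}{(\mathbb Ew)^2}.\tag{8}$$
Let $\widehat\chi_i$ be its empirical version, obtained by averaging over $k\neq i$ and substituting $\widehat\eta$, $\widehat\lambda$ and the sample mean of $w$.

**Theorem 4 (Asymptotic normality).** *Let $\widehat\lambda$ be either estimator. Under Assumption 3, Conditions 1 and 2, and the corresponding model conditions of Theorem 1 or 2,*
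$$\sqrt n(\widehat\lambda-\lambda)=n^{-1/2}\sum_{i=1}^n\{\chi(O_i)+\psi(O_i)\}+o_{\mathbb P}(1).$$
*If estimates $\widehat\psi_i$ satisfy $n^{-1}\sum_i\{\widehat\psi_i-\psi(O_i)\}^2\to0$ in probability, then $n^{-1}\sum_i(\widehat\chi_i+\widehat\psi_i)^2$ is consistent for the asymptotic variance.*

Applying the theorem to wins and losses together gives Wald intervals for the three win summaries, provided their asymptotic variances are positive.

When the joint outcome models are correct, the estimator $\widehat\lambda^{\rm FL}$ of [8] may be more precise, because it uses the nonfatal histories of censored participants. A pretest of Hodges type retains this gain at each fixed law. Put $\widetilde\lambda=\widehat\lambda^{\rm FL}$ if $|\widehat\lambda^{\rm FL}-\widehat\lambda|\le n^{-1/2}\log n$, and $\widetilde\lambda=\widehat\lambda$ otherwise.

**Corollary 1 (No loss at a fixed law).** *Under the conditions of Theorem 4, suppose $\widehat\lambda^{\rm FL}=\lambda^\dagger+O_{\mathbb P}(n^{-1/2})$ for some constant $\lambda^\dagger$. With probability tending to one, $\widetilde\lambda=\widehat\lambda^{\rm FL}$ if $\lambda^\dagger=\lambda$, and $\widetilde\lambda=\widehat\lambda$ if $\lambda^\dagger\ne\lambda$.*

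This is immediate from $\widehat\lambda^{\rm FL}-\widehat\lambda=\lambda^\dagger-\lambda+O_{\mathbb P}(n^{-1/2})$. Hence $\widetilde\lambda$ has the limit distributions and local efficiency established in [8], and it remains asymptotically normal about $\lambda$ where only our estimator is consistent. Theorem 6 shows that no estimator can obtain this gain uniformly.

### 4.2 Optimality

The lower bounds are taken around a reference law $P$. Let $\kappa_1(y)$ be the probability that outcome $y$ wins against a control participant from the target population. Let $\kappa_0(y)$ be the probability that a treated participant from that population wins against $y$.

**Assumption 4 (Reference law).** $P$ satisfies Assumption 3, $\delta_0=0$, cluster size is bounded, and the law of $L$ has no atoms. In each arm, the following hold given $L$.

(a) The vectors $\mathbf Y=(Y_j)_{j\le N}$ and $\mathbf C=(C_j)_{j\le N}$ are independent, and each has a positive density with respect to the product of its participant margins.

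(b) Each $C_j$ has a positive density on $(0,\tau)$ and an atom at $\tau$.

(c) For $0\le t<\tau$, given also $R_j>t$ and $H_j(t)$, the time $R_j$ has a positive density on $(t,\tau)$ and an atom at $\tau$.

(d) For the first member, $\operatorname{Var}\{\kappa_a(Y)\mid R=\tau,L\}>0$ on a set of $L$ of positive probability.

Part (a) permits strong dependence within clusters. Part (d) says that the nonfatal tiers matter.

Fix the working functions at their true values under $P$. Let $e=(e_{K,a},e_{W,a},e_{S,a},e_p)_{a=0,1}\in[0,1]^7$ satisfy $e_{W,a}\le e_{K,a}$. Let $\mathcal P(e)$ contain the laws that satisfy Assumption 3 and strict priority, have the same assignment probabilities and size bound as $P$, and have errors $d\le e$ coordinatewise.

**Theorem 5 (Minimax rate).** *Under Assumption 4 there are constants $c_1,c_2>0$ such that, for all $n\ge2$ and all such $e$,*
$$c_1b(e)\le\inf_T\sup_{\mathcal P(e)}\mathbb E|T-\lambda|\le\sup_{\mathcal P(e)}\mathbb E|\widehat\lambda^{\rm db}-\lambda|\le c_2\{n^{-1/2}+b(e)\},$$
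*where the infimum is over all estimators. If $\mathbb E(\chi\mid L)$ is not almost surely zero under $P$, the lower bound improves to $c_1\{n^{-1/2}+b(e)\}$.*

Assign radius zero to each correct function and a positive radius to the others. Then $b(e)=0$ exactly when conditions (a) and (b′) of Theorem 2 hold. Among all combinations of these working functions, the conditions are thus necessary and sufficient for a uniformly consistent estimator to exist.

We finally consider the variance. Let $\vartheta$ be a continuously differentiable function of $(\lambda^+,\lambda^-)$. At the true nuisance functions, both constructions have the same projection (8). Let $\chi_\vartheta$ be the linear combination of the win and loss projections given by the delta method, and put $\sigma^2=\mathbb E\chi_\vartheta^2$.

Let $\mathcal U$ contain the laws satisfying Assumption 3, with the given assignment probabilities, that share with $P$ either

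- both censoring functions, or
- both death distributions and the win and loss probabilities among survivors.

Call $P_n\in\mathcal U$ a *local sequence* if the density of $(L,A,\mathbf Y,\mathbf C)$ under $P_n$ with respect to $P$ tends uniformly to one.

**Theorem 6 (Smallest variance under uniform double robustness).** *Suppose Assumption 4 holds.*

*(i) With the working functions fixed at their values under $P$, either construction satisfies $\sqrt n\{\widehat\vartheta-\vartheta(P_n)\}\rightsquigarrow N(0,\sigma^2)$ along every local sequence. The same holds for fitted functions if, along the sequence, they converge to these values as in Condition 1 and $B(\widehat\eta)=o_{\mathbb P}(n^{-1/2})$.*

*(ii) If $\sqrt n\{T_n-\vartheta(P_n)\}$ has the same limit distribution along every local sequence, the variance of that distribution is at least $\sigma^2$.*

*(iii) If $T_n$ is asymptotically linear at $P$ with variance less than $\sigma^2$, then $\sqrt n|T_n-\vartheta(P_n)|\to\infty$ in probability along some local sequence.*

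Under this criterion, neither the partial histories of censored participants nor the outcomes of other cluster members can improve precision. In particular, working independence is optimal in CRTs without a range condition.

## 5 Illustrative example

Consider an IRT with $\tau=3$, zero thresholds and no covariates. In both arms, a participant dies with probability $1/2$, at a uniform time in $(2,3)$. Independently, the participant is hospitalized with probability $1/5$, at a uniform time in $(0,1)$. Treated participants are censored with probability $1/2$, at a uniform time in $(1,2)$, and controls are not censored.

The working censoring functions are $K_a\equiv1$. The working joint model has one error: it gives participants who die a hospitalization probability of $4/5$. Its death distribution and its law among survivors are correct, and so is the implied $Q$.

With $K_a\equiv1$, the estimator of [8] imputes a censored outcome from the working law given hospitalization status. That law assigns death probability $4/5$ after hospitalization and $1/5$ otherwise. The resulting probabilities are as follows.

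| Treated outcome | True probability | Imputed probability | Chance of a win | Chance of a loss |
|---|---|---|---|---|
| Dies | $1/2$ | $8/25$ | $1/4$ | $3/4$ |
| Survives, hospitalized | $1/10$ | $1/25$ | $11/20$ | $9/20$ |
| Survives, no event | $2/5$ | $16/25$ | $3/5$ | $0$ |

The true values are $\lambda^+=\lambda^-=0.42$. Averaging the true and imputed laws shows that the estimator of [8] converges to $0.453$ and $0.339$. It reports a win ratio of about $1.34$ when treatment has no effect. With the same working models, both of our estimators are exactly unbiased for $\lambda^+$ and $\lambda^-$.

## 6 Discussion

Double robustness for hierarchical endpoints does not require the joint distribution of the component times. One landmark regression is enough. When death has strict priority, that regression reduces to the death distributions and the win probability among survivors, and Theorems 5 and 6 show that the resulting estimator is optimal in rate and in variance.

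The results have limits. We rely on the assumption, also made in [8], that baseline covariates explain the association between censoring and outcomes. If hospitalization itself predicts censoring, methods that condition on the history, such as [9], are needed. The lower bounds assume $\delta_0=0$ and impose no smoothness in the covariates, so more may be attainable under smoothness assumptions. We have treated independent assignment only, and we have not studied finite-sample performance by simulation.

## Appendix A Individual-randomized trials

Expectations in this appendix are conditional on the baseline covariates and arms of the pair, unless stated otherwise.

### A.1 Proof of Theorem 1 and Proposition 1

Assumption 2 gives $\mathbb E\{z(t)\mathbf 1(C\ge t)\mid Y\}=z(t)K^\circ(t)$ for every $t$. Evaluating (1) on intervals $[0,t)$ and applying the monotone class theorem gives
$$\mathbb E\{\Omega^z(dt)\mid Y\}=\mathbf 1(t<R)\,\overline\Omega{}^z(dt),\qquad \overline\Omega{}^z=z(0)\iota_0+d(zK^\circ).\tag{9}$$
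The two members are independent, and $\overline\Omega{}^z$ does not depend on the outcomes. For any bounded $Q$, Fubini's theorem therefore yields
$$\begin{aligned}\mathbb E\iint(h-Q)\,d\Omega_1^{z_1}d\Omega_0^{z_0}&=\iint\mathbb E[\mathbf 1(R_1>t,R_0>s)\{h-Q(t,s)\}]\,\overline\Omega{}_1^{z_1}(dt)\,\overline\Omega{}_0^{z_0}(ds)\\&=\iint S_1^\circ(t)S_0^\circ(s)\{Q^\circ(t,s)-Q(t,s)\}\,\overline\Omega{}_1^{z_1}(dt)\,\overline\Omega{}_0^{z_0}(ds).\end{aligned}\tag{10}$$
Setting $Q=Q^\circ$ proves (5). The choice $z(t)=\mathbf 1(t>x)/K^\circ(t)$ gives $\overline\Omega{}^z=\iota_x$, which proves the last assertion of Proposition 1.

For $z_a=1/K_a$ we have $\overline\Omega_a=\iota_0+d\rho_a$. Since $S_a^\circ(0)=1$, the component $\iota_0\otimes\iota_0$ contributes $Q^\circ(0,0)-Q(0,0)$ to (10). Adding $Q(0,0)$ proves (4).

By Assumption 1, $\mathbb E(G_{ik}\mid L_i,L_k)$ equals the conditional mean of $\Gamma_{ik}$ for a treated and a control member. Hence $B(\eta)$ is the average of (4) over the covariates. It vanishes in case (i), where $d\rho_a=0$, and in case (ii).

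The function $\mathbf 1(C\ge t)/K(t)$ rises from 1 to at most $1/\epsilon$ and can then only fall to zero. Thus $\Omega$ has total variation at most $2/\epsilon$, and the kernel is bounded. Condition 1 gives $B(\widehat\eta)\to B(\eta^*)=0$, and consistency follows from expansion (13) below. ∎

### A.2 Proof of Theorem 2

Suppress the arm. By (9),
$$\mathbb E\nu(dr)=\rho(r)F^\circ(dr)-\int F(dr\mid R>t)\,S^\circ(t)\,d\rho(t).$$
Substituting $\rho(r)=1+\int\mathbf 1(t<r)\,d\rho(t)$ gives $\mathbb E\nu=F^\circ+\beta$, where
$$\beta=\int S^\circ(t)\{F^\circ(\cdot\mid R>t)-F(\cdot\mid R>t)\}\,d\rho(t).\tag{11}$$
The first term of $\Gamma^{\rm db}$ has mean $\iint\rho_1\rho_0(m^\circ-m)\,dF_1^\circ dF_0^\circ$. By independence of the members,
$$\begin{aligned}\mathbb E\Gamma^{\rm db}-Q^\circ(0,0)={}&\iint\{\rho_1(r)\rho_0(r')-1\}(m^\circ-m)(r,r')\,F_1^\circ(dr)F_0^\circ(dr')\\&+\iint m\,d(\beta_1\otimes F_0^\circ+F_1^\circ\otimes\beta_0+\beta_1\otimes\beta_0).\end{aligned}\tag{12}$$
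Condition (a) makes $\beta_1=\beta_0=0$, and condition (b) removes the first integral. Since $\nu$ has total variation at most $3/\epsilon$, the kernel is bounded, and consistency follows as in Appendix A.1.

Under strict priority, $m=m^\circ$ almost everywhere except at $(\tau,\tau)$. The first integral in (12) is then bounded by
$$\epsilon^{-1}\{|\rho_1(\tau)-1|+|\rho_0(\tau)-1|\}\,|p-p^\circ|.$$
Evaluated on $(x,\tau]$, the integrand in (11) is zero for $x\le t$. For $x>t$ it equals
$$S^\circ(x)-S(x)+\frac{S(x)}{S(t)}\{S(t)-S^\circ(t)\}.$$
Therefore
$$\sup_x|\beta((x,\tau])|\le2\,\mathrm{TV}(\rho)\sup_t|S-S^\circ| .$$

The measure $\beta$ has mass zero, so the same bound holds for $|\int g\,d\beta|$ whenever $g$ is monotone with values in $[0,1]$. Under strict priority, $m$ is monotone in each argument. Also $\beta_a$ has total variation at most $1+3/\epsilon$. The second integral in (12) is thus at most a constant times $\sum_a\mathrm{TV}(\rho_a)\sup_t|S_a-S_a^\circ|$.

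Averaging over the covariates and applying the Cauchy–Schwarz inequality gives $|B(\eta)|\le c\,b(d)$. Conditions (a) and (b′) make $b(d)=0$ at $\eta^*$. ∎

## Appendix B Cluster-randomized trials

*Proof of Theorem 3.* Condition on the baseline records and assignments of two distinct clusters in opposite arms, and choose one member of each. The two members are independent, and each satisfies Assumption 2. Identities (9) to (12) use nothing else, so they hold for every such pair.

By randomization and (7), $B(\eta)$ is the average of (4), or of (12), over two independent draws from the target population. It therefore vanishes under the same conditions and obeys the same bound. Finally, $|G_{ik}|\le c\,w_iw_k$, which is square integrable. Expansion (13) gives consistency. ∎

## Appendix C Asymptotic properties

### C.1 Proof of Theorem 4 and Theorem 6(i)

Put $g_\eta=G_{12}(\eta)-\lambda w_1w_2$, so that $\mathbb Eg_\eta=(\mathbb Ew)^2B(\eta)$. Let $\mathbb U_n$ denote the average over ordered pairs. Partition these pairs into blocks $\mathcal B$ according to their two folds. Let $\alpha_{\mathcal B}$ be the proportion of pairs in $\mathcal B$, and let $\widehat\eta_{\mathcal B}$ be the fit used there.

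Given its training set, the block average of $G(\widehat\eta_{\mathcal B})-G(\eta^*)$ is a one-sample or two-sample U-statistic. Only pairs sharing an index are correlated. Its conditional variance is therefore at most $c/n$ times the quantity in Condition 1, and Chebyshev's inequality gives
$$(\widehat\lambda-\lambda)\,\mathbb U_n(w_1w_2)=\mathbb U_ng_{\eta^*}-\mathbb Eg_{\eta^*}+(\mathbb Ew)^2\sum_{\mathcal B}\alpha_{\mathcal B}B(\widehat\eta_{\mathcal B})+o_{\mathbb P}(n^{-1/2}).\tag{13}$$
Here $\mathbb U_n(w_1w_2)\to(\mathbb Ew)^2$, and the centered U-statistic is $O_{\mathbb P}(n^{-1/2})$. This step does not use Condition 2.

When $B(\eta^*)=0$, Hoeffding's decomposition shows that the centered U-statistic equals $(\mathbb Ew)^2n^{-1}\sum_i\chi(O_i)+O_{\mathbb P}(n^{-1})$. By Condition 2, the sum over blocks is $\sum_ic_{n,i}\psi(O_i)+o_{\mathbb P}(n^{-1/2})$. The deterministic weights $c_{n,i}$ sum to one and are constant within folds. By symmetry among the folds, $nc_{n,i}\to1$ uniformly in $i$. This proves the expansion in Theorem 4.

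For the variance estimator, Jensen's inequality bounds the mean square of the row averages of $G(\widehat\eta)-G(\eta^*)$ by the mean square of all its entries. The latter is $o_{\mathbb P}(1)$ by Condition 1 and the conditional Markov inequality. Given $O_i$, a row average of the fixed kernel has independent terms, so its mean squared distance from its projection is $O(1/n)$. The same statements hold for columns. Hence $n^{-1}\sum_i\{\widehat\chi_i-\chi(O_i)\}^2=o_{\mathbb P}(1)$. The triangle inequality and the law of large numbers finish the proof of Theorem 4.

At the true nuisance functions, $\overline\Omega=\iota_0$ and $\mathbb E\nu=F^\circ$. Put $q_{aj}(t)=\mathbb E\{\kappa_a(Y_j)\mid R_j>t,L,A=a\}$. Integrating either (2) or (6) over the opposing member gives
$$\chi=\frac{w}{N\,\mathbb Ew}\sum_{j=1}^N\Big[q_{1j}(0)+q_{0j}(0)-2\lambda+\sum_{a=0}^1\frac{\mathbf 1(A=a)}{\pi_a(L)}\int\{\kappa_a(Y_j)-q_{aj}(t)\}\,\Omega_j(dt)\Big].\tag{14}$$
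The integral has conditional mean zero in arm $a$, so $\mathbb E(\chi\mid L,A)$ does not depend on $A$.

The derivation of (13) also holds under a local sequence $P_n$. For the fixed working functions, (4) and (12) give $B=0$ under every $P_n$. For fitted functions, the bias is negligible by hypothesis. The projections under $P_n$ are bounded and converge uniformly to $\chi$. The Lindeberg theorem and the delta method prove Theorem 6(i). ∎

### C.2 Cox working models

Assume strict priority, with working functions $S_a\ge\epsilon$ on $[0,\tau)$. Put $V(t)=\mathbf 1(C\ge t)/K(t)$. For $x<\tau$, (6) gives
$$\nu((x,\tau])=V(x+)\mathbf 1(R>x)-S(x)\int_{[0,x]}\frac{\mathbf 1(R>t)}{S(t)}\,dV(t),$$
and
$$\iint m\,d\nu_1d\nu_0=\int_{(0,\tau)}\nu_1((x,\tau])\,\nu_0(dx)+p\,\nu_1(\{\tau\})\,\nu_0(\{\tau\}).$$
All functions here have uniformly bounded variation. Integration by parts shows that $\Gamma^{\rm db}$ and $\mu$ are Lipschitz in $(K_a,S_a,p)$ for the supremum norm. Uniform convergence of the fits therefore implies Condition 1.

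The conditional means are obtained by replacing $V$ with $\rho$ and $\mathbf 1(R>\cdot)$ with $S^\circ$. They are compositions of products, reciprocals and maps $(f,g)\mapsto\int_0^{\,\cdot}f\,dg$. The last map is Hadamard differentiable at pairs of bounded variation when $g$ ranges over functions of uniformly bounded variation [22, Lemma 3.9.17].

Now take Cox models with bounded covariates for censoring and death, and a logistic model with bounded covariates for $p$. The chain rule shows that the conditional bias is Hadamard differentiable in the coefficients and baseline cumulative hazards. The Lipschitz bound and dominated convergence extend this to $B$. By the functional delta method, Condition 2 holds whenever these fits are asymptotically linear in the supremum norm, with a tight limit and a square-integrable influence function.

### C.3 Proof of Theorem 5

We first record the perturbation device of [17]. Partition the range of $L$ into $J$ cells of equal probability. Let $\xi(L)$ be constant on each cell, with independent uniform signs.

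**Lemma 1.** *Let $P^{+}$ and $P^{-}$ be two conditional laws given $L$. Let $P_\xi$ have the given law of $L$ and conditional law $P^{\xi(L)}$, and let $\overline P$ have conditional law $(P^++P^-)/2$. The average of $P_\xi^n$ over $\xi$ is within total variation distance $n^2/J$ of $\overline P{}^n$.*

*Proof.* If $L_1,\dots,L_n$ lie in distinct cells, their signs are independent, and the two conditional laws of the sample agree. The complementary event has probability at most $n^2/J$. ∎

**Upper bound.** The denominator average in (7) is at least one, and the kernel is bounded. The upper bound follows from Theorems 2 and 3 and the $O(1/n)$ variance of a bounded U-statistic.

**Lower bound.** Replace $P$ by the law with the same participant margins and with members conditionally independent given $(L,A)$. This changes neither $\lambda$ nor the nuisance functions. Fix an arm $a$. We perturb only the first member of each cluster in that arm, and suppress conditioning on $L$ and the arm.

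Suppose $|u(Y)|\le1$ and $v(C)$ is bounded, with
$$\mathbb Eu=0,\qquad\mathbb Ev=1,\qquad\mathbb E(uv\mid O)=0.\tag{15}$$
For $0\le\theta\le1/4$ and small $\theta'\geq0$, let $P_\xi$ multiply the conditional laws of $Y$ and $C$ by
$$1+\theta(\xi+\theta')u\qquad\text{and}\qquad1+\theta'\xi(v-1),$$
respectively. Each $P_\xi$ satisfies Assumption 3. The average of the product over $\xi=\pm1$ is $1+\theta\theta'uv$. By (15), $\overline P$ and $P$ have the same observed-data law.

The estimand is linear in the outcome law of one arm. With $\gamma(L)=w\,\mathbb E(u\kappa_a\mid L)/(N\,\mathbb Ew)$, we have
$$\lambda(P_\xi)=\lambda(P)+\theta\theta'\,\mathbb E\gamma(L)+\theta\,\mathbb E\{\xi(L)\gamma(L)\}.$$
Over $\xi$, the last term has standard deviation at most $J^{-1/2}$. We may take $T\in[0,1]$. Lemma 1 and the triangle inequality give
$$\mathbb E_P|T-\lambda(P)|+\operatorname*{ave}_\xi\mathbb E_{P_\xi}|T-\lambda(P_\xi)|\ge\theta\theta'|\mathbb E\gamma|-J^{-1/2}-2n^2/J .$$
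If all $P_\xi$ belong to $\mathcal P(e)$, letting $J\to\infty$ shows that the minimax risk is at least $\theta\theta'|\mathbb E\gamma|/2$.

Under $P_\xi$,
$$\rho_a(t)=1+\theta'\xi\,\mathbb E(v-1\mid C\ge t).$$
Hence $\mathrm{TV}(\rho_a)\le c\,\theta'$ and $\rho_a(\tau)-1=\theta'\xi\{v(\tau)-1\}$. We now make two choices of $(u,v)$. In both, $t_1<\tau/4$ is small, and $E_0$ is the event that no component event occurs by time $t_1$.

*The survivor term.* Put $E=E_0\cap\{R=\tau\}$ and
$$u=\mathbf 1_E\{\kappa_a(Y)-\mathbb E(\kappa_a\mid E)\},\qquad v=\frac{\mathbf 1(C<t_1)}{\mathbb P(C<t_1)}.$$
Where $uv\ne0$, the member's observed record is a function of $C$ alone, so (15) holds. As $t_1\downarrow0$, $E$ increases to $\{R=\tau\}$. Since $\mathbb E(u\kappa_a)=\mathbb Eu^2$, Assumption 4(d) gives $\mathbb E\gamma>0$ for small $t_1$.

The death law is unchanged because $\mathbb E(u\mid R)=0$, and $p^\circ$ changes by at most $2\theta$. Take $\theta=e_p/4$ and $\theta'=c'e_{W,a}$ with $c'$ small. Then $P_\xi\in\mathcal P(e)$, and the risk is at least a constant times $e_{W,a}e_p$.

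*The death term.* Put $E_1=E_0\cap\{\tau/4<R\le\tau/2\}$ and $E_2=E_0\cap\{\tau/2<R\le3\tau/4\}$. Let
$$u=\mathbf 1_{E_2}\mathbb P(E_1)-\mathbf 1_{E_1}\mathbb P(E_2),$$
$$v=\frac{\mathbf 1(C<t_1)}{\mathbb P(C<t_1)}+\mathbf 1(C=\tau)-K_a(\tau)\frac{\mathbf 1(3\tau/4\le C<\tau)}{\mathbb P(3\tau/4\le C<\tau)}.$$
The first term of $v$ contributes zero to $\mathbb E(uv\mid O)$, as before. Where $u\ne0$ and $C\ge3\tau/4$, the observed record is a function of $Y$ alone, and the last two terms of $v$ have total mean zero. Thus (15) holds.

On $\{R<\tau\}$, $\kappa_a(Y)$ is a strictly monotone function of $R$, by Assumption 4(c). Hence $\gamma$ has constant sign, and $\mathbb E\gamma\ne0$ for small $t_1$. The law among survivors is unchanged. The value $K_a^\circ(\tau)$ is unchanged because $v(\tau)=1$. The function $S_a^\circ$ changes by at most $2\theta$. Taking $\theta=e_{S,a}/4$ and $\theta'=c'e_{K,a}$ gives a risk of at least a constant times $e_{K,a}e_{S,a}$.

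To make $v$ uniformly bounded, use these definitions only on the set of $L$ where the denominators in $v$ exceed a small constant, and put $u=0$ and $v=1$ elsewhere. If the constant is small enough, $\mathbb E\gamma$ remains nonzero. The choices of $(u,v)$ do not depend on $n$ or $e$. The largest of the four resulting bounds is at least $c_1b(e)$.

Finally, multiply the law of $L$ by $1+c'n^{-1/2}\mathbb E(\chi\mid L)$. All errors $d$ remain zero. By (14), $\lambda$ changes by $c'n^{-1/2}\mathbb E[\{\mathbb E(\chi\mid L)\}^2]+O(c'^2/n)$. The two sample laws are at total variation distance $O(c')$. For small $c'$, Le Cam's two-point bound supplies the term $n^{-1/2}$. ∎

### C.4 Proof of Theorem 6(ii) and (iii)

Let $Z_j=(R_j,\ Y_j\mathbf 1(R_j=\tau))$. The conditional laws of the $Z_j$, together with the law of $L$, determine $\vartheta$ and all outcome quantities that define $\mathcal U$. Let $\mathcal S$ consist of the bounded functions of the following four types, in which $u$ and $v$ are bounded and centered given $L$ and $A=a$:

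1. $g(L)$ with mean zero;
2. $\mathbf 1(A=a)\,u(\mathbf Y,L)$;
3. $\mathbf 1(A=a)\,v(\mathbf C,L)$;
4. $\mathbf 1(A=a)\,u(\mathbf Y,L)\,v(\mathbf C,L)$, where $\mathbb E(u\mid Z_j,L,A=a)=0$ for every $j$.

For $s\in\mathcal S$, write $\bar s=\mathbb E(s\mid O)$. Let $\mathcal H$ be the space of mean-zero, square-integrable functions $f(O)$ for which $\mathbb E(f\mid L,A)$ does not depend on $A$. It contains every $\bar s$, and by (14) it contains $\chi_\vartheta$.

**Lemma 2.** *The linear span of $\{\bar s:s\in\mathcal S\}$ is dense in $\mathcal H$.*

*Proof.* Let $f\in\mathcal H$ be orthogonal to every $\bar s$. Type 1 gives $\mathbb E(f\mid L,A)=0$. Fix an arm, and regard $f$ as a function of $(\mathbf y,\mathbf c)$ for given $L$. Types 2 and 3 give
$$\mathbb E(f\mid L,\mathbf Y)=\mathbb E(f\mid L,\mathbf C)=0.\tag{16}$$
Together with type 4, this gives $\mathbb E(fuv)=0$ for every $u$ of type 4 and every bounded $v(\mathbf C,L)$, centered or not.

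*Step 1: contrasts of $f$ vanish.* Let $\Pi$ be the product of the conditional margins of $\mathbf Y$, and let $\varphi>0$ be the density of $\mathbf Y$ with respect to $\Pi$. Given $L$, let $\mathbf y^1,\dots,\mathbf y^M$ be random vectors, each with law $\Pi$, that are jointly independent of $\mathbf C$. Suppose there are signs $\varepsilon_\ell$ such that $\sum_\ell\varepsilon_\ell\,\iota_{Z_j(\mathbf y^\ell)}=0$ for every $j$. We claim that
$$\sum_\ell\varepsilon_\ell f(\mathbf y^\ell,\mathbf C)=0\quad\text{almost surely.}\tag{17}$$

Let $\omega(L,\mathbf y^1,\dots,\mathbf y^M)$ be bounded and vanish unless $\varphi(\mathbf y^\ell)\ge c>0$ for all $\ell$. The signed measure $\mathbb E(\omega\sum_\ell\varepsilon_\ell\iota_{\mathbf y^\ell}\mid L)$ has a bounded $\Pi$-density supported on $\{\varphi\ge c\}$. Its density $u$ with respect to the law of $\mathbf Y$ is therefore bounded. Its $Z_j$-margins vanish, so $u$ is of type 4. Consequently
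$$0=\mathbb E(fuv)=\mathbb E\Big\{\omega\,v\sum_\ell\varepsilon_\ell f(\mathbf y^\ell,\mathbf C)\Big\},$$
where each term is integrable because $\varphi\ge c$. Since $\omega$, $v$ and $c$ are arbitrary, (17) follows. By Assumption 4(a), it also holds when the coordinates of $\mathbf C$ are drawn independently. From now on, "almost everywhere" refers to the product of all participant margins.

*Step 2: $f$ is additive over members.* Let $\partial_j^y$ and $\partial_j^c$ be the differences obtained by replacing $y_j$ or $c_j$ with an independent copy. For $j\ne k$, apply (17) to the four vectors in a mixed difference. This gives $\partial_j^y\partial_k^yf=0$.

It follows that $\partial_j^y\partial_k^cf$ does not depend on $y_k$. This difference is zero when $R_k<\min(c_k,c_k')$, because the observed record is then the same for both censoring times. That event has positive probability by Assumption 4(c), so $\partial_j^y\partial_k^cf=0$ almost everywhere. In turn, $\partial_j^c\partial_k^cf$ does not depend on $y_j$ and is zero when $R_j<\min(c_j,c_j')$. It too vanishes.

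All mixed differences between distinct members are thus zero. Telescoping from a generic base point gives
$$f=\text{constant}+\sum_kf_k(y_k,c_k)\quad\text{almost everywhere.}$$
Here $f_k$ is $f$ with the other members held fixed, so it is a function of the observed record of member $k$.

*Step 3: $f_k$ ignores partial histories.* Apply (17) to $\mathbf y$ and the vector obtained by redrawing $y_k$ from its conditional law given $Z_k$. This shows that $f_k(y,c)$ depends on $y$ only through $Z$. On $\{c<R<\tau\}$, it is therefore both a function of $(c,R)$ and a function of $(c,H(c))$.

By Assumption 4(c), the law of $(H(c),R)$ on this event is equivalent to the product of Lebesgue measure and the law of $H(c)$ given $R>c$. Both functions must then depend on $c$ alone. Hence, almost everywhere,
$$f_k(y,c)=\alpha(c)\mathbf 1(c<R)+\zeta(y)\mathbf 1(c\ge R).$$

*Step 4: $f_k$ is constant.* Take the difference of the first identity in (16) at two values $y,y'$ of the $k$th outcome. By Step 2,
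$$\mathbb E\{f_k(y,C_k)-f_k(y',C_k)\}=0$$
for almost every $(y,y')$, with absolute convergence. Fix a generic $y'$ with $R'=\tau$, and subtract a constant from $f_k$ so that $\zeta(y')=0$. This gives the first equation below. The second follows in the same way from the second identity in (16), with censoring times $c$ and $\tau$:
$$\zeta(y)K^\circ(R)=\int_{[R,\tau)}\alpha(c)\,\mathbb P(C_k\in dc),\qquad\alpha(c)=\mathbb E\{\zeta(Y_k)\mid R_k>c\}.$$

For $t>0$, let $M_t$ be the essential supremum of $|\zeta|$ on $\{R>t\}$. Absolute convergence shows that $\alpha$ is integrable on $[t,\tau)$, so $M_t<\infty$ by the first equation. The second equation gives $|\alpha|\le M_t$ on $[t,\tau)$. The first then gives $M_t\le\{1-K^\circ(\tau)\}M_t$, so $M_t=0$. Letting $t\downarrow0$ shows that $\zeta=\alpha=0$.

Thus $f$ is a function of $(L,A)$. Since $\mathbb E(f\mid L,A)=0$, we conclude that $f=0$. ∎

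*Proof of (ii).* For $s\in\mathcal S$ and real $t$, let $P_{n,t}$ have density $1+ts/\sqrt n$ with respect to $P$. Its observed-data density is $1+t\bar s/\sqrt n$, so these experiments are locally asymptotically normal.

For types 1 to 3, $P_{n,t}$ is a local sequence, and we put $\vartheta_{n,t}=\vartheta(P_{n,t})$. For type 4, $P_{n,t}$ need not belong to $\mathcal U$. It is, however, the law $\overline P$ of Lemma 1 for the family whose density in arm $a$ is
$$(1+tn^{-1/4}\xi u)(1+n^{-1/4}\xi v).$$
Every member of this family preserves the conditional laws of all $Z_j$. It therefore belongs to $\mathcal U$ and has estimand $\vartheta_{n,t}:=\vartheta(P)$. Any sequence of sign choices gives a local sequence. Take $J=n^3$.

Suppose an estimator has the same limit distribution along all local sequences. Its convergence is then uniform over the signs. By Lemma 1, $\sqrt n(T_n-\vartheta_{n,t})$ has that limit under $P_{n,t}$ for all four types.

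Apply this first to the estimator in part (i), which has influence function $\chi_\vartheta$ at $P$. Le Cam's third lemma [23, Theorem 6.6] gives
$$\sqrt n\{\vartheta_{n,t}-\vartheta(P)\}\to t\,\mathbb E(\chi_\vartheta\bar s).\tag{18}$$

Now let $T_n$ be as in (ii), and take $s_1,\dots,s_M\in\mathcal S$. Under $P$, along a subsequence, $\sqrt n\{T_n-\vartheta(P)\}$ and the sums $n^{-1/2}\sum_i\bar s_\ell(O_i)$ converge jointly to $(X,\Xi_1,\dots,\Xi_M)$. We may assume $\operatorname{Var}X<\infty$. The third lemma and (18) give
$$\mathbb E\{X\exp(t\Xi_\ell-t^2\mathbb E\bar s_\ell^2/2)\}=\mathbb EX+t\,\mathbb E(\chi_\vartheta\bar s_\ell).$$
Differentiating at $t=0$ yields $\operatorname{Cov}(X,\Xi_\ell)=\mathbb E(\chi_\vartheta\bar s_\ell)$. By the Cauchy–Schwarz inequality,
$$\operatorname{Var}X\ge\frac{\{\mathbb E(\chi_\vartheta g)\}^2}{\mathbb Eg^2}$$
for every nonzero $g$ in the span of the $\bar s$. Lemma 2 allows $g\to\chi_\vartheta$, which proves (ii).

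*Proof of (iii).* Let $\phi$ be the influence function of $T_n$. If $\phi-\chi_\vartheta$ were orthogonal to every $\bar s$, Lemma 2 would make it orthogonal to $\chi_\vartheta$, and then $\mathbb E\phi^2\ge\sigma^2$. Hence $c_s=\mathbb E\{(\phi-\chi_\vartheta)\bar s\}\ne0$ for some $s\in\mathcal S$.

By the third lemma and (18), $\sqrt n(T_n-\vartheta_{n,t})\rightsquigarrow N(tc_s,\mathbb E\phi^2)$ under $P_{n,t}$. Choose $t_n\to\infty$, with $t_n=o(n^{1/4})$, slowly enough that
$$P_{n,t_n}^n\big(\sqrt n\,|T_n-\vartheta_{n,t_n}|>\sqrt{t_n}\big)\to1 .$$
For types 1 to 3, this is the required local sequence. For type 4, apply Lemma 1 and choose, for each $n$, signs under which this probability is at least its average over the signs. ∎

## References

1. Buyse M. Generalized pairwise comparisons of prioritized outcomes in the two-sample problem. *Statistics in Medicine*, 2010.
2. Pocock SJ, Ariti CA, Collier TJ, Wang D. The win ratio: a new approach to the analysis of composite endpoints in clinical trials based on clinical priorities. *European Heart Journal*, 2012.
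3. Oakes D. On the win-ratio statistic in clinical trials with multiple types of event. *Biometrika*, 2016.
4. Mao L. Defining estimand for the win ratio: separate the true effect from censoring. *Clinical Trials*, 2024.
5. Dong G, et al. Adjusting win statistics for dependent censoring. *Pharmaceutical Statistics*, 2021.
6. Datta S, Bandyopadhyay D, Satten GA. Inverse probability of censoring weighted U-statistics for right-censored data with an application to testing hypotheses. *Scandinavian Journal of Statistics*, 2010.
7. Zhang Z, Liu C, Ma S, Zhang M. Estimating Mann–Whitney-type causal effects for right-censored survival outcomes. *Journal of Causal Inference*, 2019.
8. Fang X, Li F. Doubly robust win statistics for hierarchical survival endpoints in individual- and cluster-randomized trials. arXiv:2611.05853, 2026.
9. Li Z. Semiparametric inference for marginal win odds with censored time-to-event outcomes. arXiv:2611.14785, 2026.
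10. Huang Z, Shao L, Guo Y, Lu Y, Tu XM, Feng C, Lin T. Win-ratio regression for prioritized composite outcomes in observational studies: doubly robust and efficient estimation with future-score correction. arXiv:2608.10728, 2026.
11. Liu Y, Barnhart H, O'Brien S, Lokhnygina Y, Matsouaka RA. Estimation and inference of the win ratio for two hierarchical endpoints subject to censoring and missing data. arXiv:2602.13533, 2026.
12. Chen X, Li F. Optimal estimation of generalized causal effects in cluster-randomized trials with multiple outcomes. arXiv:2601.13428, 2026.
13. Mao L. On causal estimation using U-statistics. *Biometrika*, 2018.
14. Thas O, De Neve J, Clement L, Ottoy JP. Probabilistic index models. *Journal of the Royal Statistical Society, Series B*, 2012.
15. van Houwelingen HC. Dynamic prediction by landmarking in event history analysis. *Scandinavian Journal of Statistics*, 2007.
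16. Rubin D, van der Laan MJ. A doubly robust censoring unbiased transformation. *International Journal of Biostatistics*, 2007.
17. Robins JM, Ritov Y. Toward a curse of dimensionality appropriate (CODA) asymptotic theory for semi-parametric models. *Statistics in Medicine*, 1997.
18. Balakrishnan S, Kennedy EH, Wasserman L. The fundamental limits of structure-agnostic functional estimation. arXiv:2305.04116, 2023.
19. Jin J, Syrgkanis V. Structure-agnostic optimality of doubly robust learning for treatment effect estimation. arXiv:2402.14264, 2024.
20. Escanciano JC, Terschuur JR. Debiased machine learning U-statistics. arXiv:2206.05235.
21. Chen YQ, Cheng S. Semiparametric regression analysis of mean residual life with censored survival data. *Biometrika*, 2005.
22. van der Vaart AW, Wellner JA. *Weak Convergence and Empirical Processes*. Springer, 1996.
23. van der Vaart AW. *Asymptotic Statistics*. Cambridge University Press, 1998.
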